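# Avoiding Exponential Error Amplification in Chained Weak Features Learning, with Applications to Deep Networks with Missing Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak features learning (WFL) estimates features that are missing, noisy or ambiguous, and predicts a label from the estimates. Existing theory estimates each weak feature directly from the ordinary features. We analyze chains of $H$ weak features, in which earlier estimates are inputs to later models. Plain sequential learning can then amplify errors exponentially in $H$, even in realizable problems. We prove that this can be avoided while still fitting one model at a time. When the features are observed independently with a known probability $q$, signed example weights make the errors of the individual models add, at a sample cost that is polynomial for each fixed $q>0$. The same weights allow statistical query learners to be composed. Consequently, finite-precision networks of any depth with known non-decreasing activations, including threshold and ReLU networks, are learnable in polynomial time under every input distribution, provided that the inputs are complete and each unit's value is revealed independently with a fixed probability $q>0$. We also treat finite-valued features under any weak observation that admits a calibrated loss. There, a method that uses an optimization oracle for each model class and may abstain competes with the best chain up to a polynomial factor.

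## 1. Introduction

Informative features are often hard to observe. Their values may be missing, noisy, or known only to lie in an interval. Sugiyama & Uchida (2025a;b) call them weak features (WFs). In their framework, a *feature estimation model* is fitted for each WF from the ordinary features (OFs), and a *label prediction model* is fitted on the estimates. They bound the influence of each stage on the other and give conditions for the consistency of sequential and iterative learning. They leave open the case in which the estimates of some WFs are used to estimate others (2025b, Appendix H). We call this case *chained WFL*.

Chains matter because a complicated function of the OFs can be a simple function of other WFs. The hidden units of a deep network and the steps of a calculation are examples. If every intermediate value is recorded, each step can be learned separately. If none is recorded, learning is cryptographically hard already for networks of depth two (Klivans & Sherstov, 2009; Daniely & Vardi, 2021).

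Between these extremes, the two obvious methods fail. Waiting for examples in which all inputs of a model are present has a cost exponential in the number of inputs. Replacing the inputs by estimates turns the errors of earlier models into unmarked corruptions of the training data for later ones. This raises two questions. (1) How fast can errors grow along a chain? (2) When does efficient learnability of the individual models imply efficient learnability of the chain?

Our contributions are as follows.

1. We show that plain sequential learning can need exponentially many examples in the chain length $H$, at every missing rate strictly between 0 and 1. The example is realizable, its classes have VC dimension independent of $H$, and refitting one model at a time does not improve the empirical objective (Section 3.2).

2. For WFs observed independently with a known probability $q$, we give a sequential method whose error is at most the **sum** of the errors attainable for the individual models, plus $\varepsilon$. It covers discrete and continuous WFs and arbitrary distributions. It uses one optimization call per model and polynomially many examples for each fixed $q$ (Section 4.2).

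3. Under the same observation model, we prove that distribution-free statistical query learnability passes from the individual classes to realizable chains. This gives our main result: **finite-precision networks of any depth and fan-in, with known non-decreasing activations, are learnable in polynomial time under every input distribution when the inputs are complete and each unit's value is revealed independently with a fixed probability $q>0$**. No margin, stability condition or knowledge of the wiring is needed (Section 4.3).

4. For finite-valued WFs with a calibrated loss, we give a method that abstains on some inputs and competes with the best chain within a polynomial factor. It uses an optimization oracle for each class. It allows non-random missingness, noise and intervals, and its sample size is polynomial with absolute exponents (Section 4.4).

Contributions 2 and 3 rest on one observation. An estimate can be checked whenever the true value happens to be observed. A few random checks cannot certify a single example, but they suffice to compute averages over the examples on which *all* estimates are right.

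## 2. Related work

### 2.1. Review of WFL

Sugiyama & Uchida (2025a;b) minimize the risk of the label prediction model plus a weighted sum of the risks of the feature estimation models. Their consistency theorems for continuous WFs assume that the WFs have finite precision and are deterministic functions of the OFs, and that the label is a deterministic function of all features. Our realizable setting is the chained version of these assumptions. Our negative result does not conflict with their theorems, which are asymptotic and concern unchained models.

### 2.2. Learning with Intermediate Supervision

Rivest & Sloan (1994) learn circuits one gate at a time. They keep an explicit list of the consistent candidates for each gate and abstain when the candidates disagree, which requires gate classes of polynomial size. Section 4.4 extends their approach to classes of polynomial dimension, given an optimization oracle. Abstaining where a short list of oracle outputs disagrees is an idea also used by Goldwasser et al. (2020) for distribution shift.

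For gates of unbounded fan-in, Joshi et al. (2025) learn iterated linear thresholds from complete chains of thought. Magen et al. (2026) learn ReLU networks from all their activations. Daniely (2026) learns unknown hierarchies of labels from complete label lists, and raises incomplete lists as a direction for future work. To our knowledge, no distribution-free polynomial-time guarantee was known for networks of unbounded depth and fan-in when a constant fraction of the activations is missing at random.

### 2.3. Learning from Erased Data

If the *inputs* are erased at a fixed rate, even one halfspace in dimension $d$ with margin $\gamma$ needs $\exp(\Theta(\min\{d,\gamma^{-1/2}\}))$ examples (Kou et al., 2027). Each hidden unit in our setting also has erased inputs. We escape this bound because those inputs can be recomputed from the OFs and checked.

Our weights come from *lossy population recovery*, the problem of estimating the probability of a string from randomly erased samples (Dvir et al., 2012). Moitra & Saks (2013) solved it in polynomial time at every fixed erasure rate, and Polyanskiy et al. (2017) found the optimal exponent. Lemma 4.1 is an explicit form of their result. The new step is to apply it to the vector of the learner's own errors.

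Halfspaces are known to be learnable by statistical queries (Blum et al., 1998; Dunagan & Vempala, 2008). We need a version for multi-valued units that uses no unlabeled examples. We prove one by the rescaling method of Hoberg & Rothvoss (2017) and Dadush et al. (2020).

## 3. Formulation

### 3.1. Formulation of chained WFL

Let $X$ denote the OFs and $W_1,\dots,W_H$ the exact values of the WFs, with an arbitrary joint distribution. We treat the label as the last feature, $W_H=Y$. Each $\mathcal G_j$ is a class of functions of $(x,w_1,\dots,w_{j-1})$. A *chain* $\boldsymbol g=(g_1,\dots,g_H)$ computes
$$\widehat W_j=g_j(X,\widehat W_{<j}),\qquad j=1,\dots,H.$$
Thus prediction uses only the OFs.

Fix tolerances $r_j\ge0$. They are zero everywhere except in Sections 4.1 and 4.2, where positive values accommodate continuous WFs. An estimate is *acceptable* if $|\widehat W_j-W_j|\le r_j$. We measure a chain by
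$$\mathrm{Err}(\boldsymbol g)=\mathbb P(\text{some }\widehat W_j\text{ is not acceptable}),$$
which controls the label and all feature estimates at once. The error attainable for the $j$-th model alone is
$$\eta_j=\inf_{g\in\mathcal G_j}\mathbb P\big(|g(X,v)-W_j|>r_j\text{ for some }v\text{ with }|v_i-W_i|\le r_i\text{ for all }i<j\big).$$
With zero tolerances, this is the best error in $\mathcal G_j$ given the exact inputs. The problem is *realizable* if $W_j=g_j^*(X,W_{<j})$ almost surely for some $g_j^*\in\mathcal G_j$ and every $j$.

Training examples are independent. They contain $X$ and a weak observation $\overline W_j$ of each $W_j$. We consider two observation models.

**Condition M.** $W_j$ is revealed exactly when $M_j=1$. The $M_j$ are independent Bernoulli variables with a known mean $q>0$, independent of $(X,W)$.

A label that is always observed can be hidden at random to meet this condition.

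**Condition W.** Each $W_j$ takes finitely many values. For some known $q\in(0,1]$, there are known losses $\ell_j$ with values in $[-1,1]$ such that, for every possible value $v$,
$$\mathbb E[\ell_j(v,\overline W_j)\mid X,W]\ \begin{cases}=0&\text{if }v=W_j,\\ \ge q&\text{if }v\ne W_j.\end{cases}$$

We call such losses *calibrated*. Condition W requires no independence between features. It includes the following cases.

- **Missing values**, under any mechanism with $\mathbb P(M_j=1\mid X,W)\ge q$. Take $\ell_j=M_j\mathbb 1\{v\ne W_j\}$.
- **Intervals or sets** that contain $W_j$ and exclude each wrong value with conditional probability at least $q$. Take $\ell_j=\mathbb 1\{v\notin\overline W_j\}$.
- **Bits flipped** with a known probability $\gamma<1/2$. Take $\ell_j=\mathbb 1\{v\ne\overline W_j\}-\gamma$ and $q=1-2\gamma$.
- **Additive noise** on a grid of mesh $\Delta$ in $[0,1]$, where the noise is independent of $(X,W)$, centered, bounded by 1 and of known variance $s^2$. Take $\ell_j=((v-\overline W_j)^2-s^2)/4$ and $q=\Delta^2/4$.

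A class has *dimension at most $D$* if its members produce at most $(em)^D$ distinct value vectors on any $m$ inputs. For continuous WFs we require this only of the indicators $\mathbb 1\{|g(u)-w|>r_j\}$. Throughout, $D\ge1$ and $\varepsilon,\delta\in(0,1/2]$. The notation $\widetilde O$ hides factors polylogarithmic in the displayed bound and in $1/\delta$.

### 3.2. Learning Algorithm Class for chained WFL

The algorithms we study never search the product $\mathcal G_1\times\dots\times\mathcal G_H$. They access each class through a learner for that class, or through an *optimization oracle*. Given inputs $u_i$ and cost functions $c_i$, the oracle returns a minimizer of $\sum_i c_i(g(u_i))$ over $\mathcal G_j$. For binary features this is weighted empirical risk minimization.

The direct extension of sequential WFL is the following.

**Definition 3.1** (Plain sequential learning). For $j=1,\dots,H$, draw $n$ fresh examples. Choose $g_j\in\mathcal G_j$ to minimize the number of errors on the examples where $W_j$ is observed. The inputs of $g_j$ are formed in one of three ways:

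(a) use the estimates $\widehat W_{<j}$;

(b) use the observed values where available, and the estimates elsewhere;

(c) use the estimates, and discard examples in which an observed value contradicts one of them.

None of the three variants prevents amplification. Appendix A.1 contains the proof.

**Theorem 3.2.** *Let $q\in(0,1)$, $p=1-q$ and $N=\lceil 32000/(qp^3)\rceil$. Fix a variant of Definition 3.1, a tie-breaking rule, $H\ge2$ and $n\ge N$. There is a realizable problem with binary features and classes of VC dimension at most $N$, in which $W_1,\dots,W_{H-1}$ are missing as in Condition M and the label is always observed, such that with probability at least $4/5$ the learned chain satisfies*
$$\mathbb P(\widehat W_H\ne Y)\ \ge\ \frac p7\,\min\Big\{1,\ \frac{(1+p/4)^{H-1}}{n}\Big\}.$$
*On the same event, replacing a single model cannot decrease any nonnegatively weighted sum of the $H$ empirical error counts.*

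The last assertion means that iterative learning is also stuck if it refits one model at a time on these data and moves only on strict improvement.

## 4. Theoretical analysis

### 4.1. Construction of an Analytical Tool

Assume Condition M, and suppose that $g_1,\dots,g_{j-1}$ have been fitted. Write
$$U=(X,\widehat W_{<j}),\qquad C_{j-1}=\{\widehat W_1,\dots,\widehat W_{j-1}\text{ are all acceptable}\}.$$
We would like to train $g_j$ on $C_{j-1}$ only, but this event is not observable. We do observe
$$K=\#\{i<j:\ M_i=1\text{ and }\widehat W_i\text{ is not acceptable}\}.$$
If $a$ estimates are unacceptable, then $K$ is $\mathrm{Bin}(a,q)$.

Variant (c) gives weight $\mathbb 1\{K=0\}$ to an example, and this weight has mean $(1-q)^a$. Negative weights can cancel the undetected errors. For instance, $(-(1-q)/q)^K$ has mean exactly $\mathbb 1\{a=0\}$, and it is bounded if $q\ge1/2$. The next lemma covers every $q$. Put
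$$\kappa=\max\{1,(1-q)/q\},$$
and let $L_k$ be the $k$-th Laguerre polynomial.

**Lemma 4.1.** *For $\beta\in(0,1)$, let $t=\log(2/\beta)$ and*
$$\omega(k)=\int_0^{2t}e^{-y}L_k(y/q)\,dy .$$
*For all integers $k,a\ge0$,*
$$|\omega(k)|\le 2t\,(2/\beta)^{\kappa-1},\qquad \big|\mathbb E\,\omega(\mathrm{Bin}(a,q))-\mathbb 1\{a=0\}\big|\le\beta .$$

**Lemma 4.2.** *Let $Z=\omega(K)M_j/q$. For every measurable $\varphi$ with $|\varphi|\le1$, the variable $Z\varphi(U,W_j)$ can be computed from a training example, and*
$$\big|\mathbb E[Z\varphi(U,W_j)]-\mathbb E[\mathbb 1_{C_{j-1}}\varphi(U,W_j)]\big|\le\beta. \tag{4.1}$$

Both lemmas are proved in Appendix A.2. Neither bound depends on the number of earlier features or on the accuracy of the earlier models.

### 4.2. Analysis of Sequential Learning with Signed Weights

For $j=1,\dots,H$, take a fresh batch of examples and let
$$\hat g_j\in\arg\min_{g\in\mathcal G_j}\ \sum_i Z_i\,\mathbb 1\{|g(U_i)-W_{ij}|>r_j\}, \tag{4.2}$$
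with $\beta=\varepsilon/(4H)$. This changes plain sequential learning only through the weights.

**Theorem 4.3.** *Assume Condition M, and let every $\mathcal G_j$ have dimension at most $D$. For every distribution of $(X,W)$, method (4.2) makes $H$ oracle calls, uses*
$$\widetilde O\big(HDq^{-2}(8H/\varepsilon)^{2\kappa}\big)$$
*examples, and with probability at least $1-\delta$ returns a chain with*
$$\mathrm{Err}(\hat{\boldsymbol g})\le\sum_{j=1}^H\eta_j+\varepsilon .$$

See Appendix A.3 for the proof. The coefficient of each $\eta_j$ is one. It cannot be reduced even with complete data: take singleton classes whose errors occur on disjoint events.

The bound evaluates each WF separately, and discrete and continuous WFs may be mixed. For a continuous example, suppose that each $\mathcal G_j$ contains a function that is 1-Lipschitz in the supremum norm of $w_{<j}$ and approximates $W_j$ within $e_j$ almost surely. Then $r_j=e_1+\dots+e_j$ gives $\eta_j=0$. Thus the sizes of the errors also add.

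### 4.3. Analysis of Polynomial-Time Learning

The oracle in (4.2) may be computationally expensive. However, Lemma 4.2 applies to every bounded statistic, so we can use efficient learners in its place.

An *$(\varepsilon',Q,\tau)$ statistical query (SQ) learner* for $\mathcal G_j$ (Kearns, 1998) works for every distribution of pairs $(u,g(u))$ with $g\in\mathcal G_j$. It chooses at most $Q$ functions bounded by 1, adaptively, and receives their expectations with error at most $\tau\le1$. It then returns a hypothesis with error at most $\varepsilon'$. The hypothesis need not belong to $\mathcal G_j$.

**Theorem 4.4.** *Assume Condition M and realizability. If every $\mathcal G_j$ has an $(\varepsilon/H,Q,\tau)$ SQ learner, then one run of each learner and*
$$\widetilde O\big(H(Q+1)\,q^{-2}(32/\tau)^{2\kappa}\big)$$
*examples produce, with probability at least $1-\delta$, a chain with $\mathrm{Err}\le\varepsilon$.*

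We now apply this to networks. A *$b$-bit network* has input $x\in\mathbb Z^d$ and $H$ units which, in some order, satisfy
$$W_j=\sigma_j\big(\langle\theta_j,(1,x,W_{<j})\rangle\big).$$
Inputs, weights and unit values are integers of absolute value at most $2^b$. Each $\sigma_j$ is known, non-decreasing and computable in polynomial time. After scaling, this includes threshold circuits and fixed-point ReLU or sigmoid networks, with arbitrary skip connections and depth up to $H$.

**Theorem 4.5** (Main theorem). *There are an absolute constant $C$ and an algorithm with the following property. Consider any $b$-bit network and any input distribution. Suppose that each example reveals the input, and reveals the unit values as in Condition M. The algorithm is given $q$, $b$ and the activations, but not the wiring or the order of the units. Using time and examples at most*
$$\mathrm{poly}\big(d,H,b,\tfrac1q,\log\tfrac1\varepsilon,\log\tfrac1\delta\big)\cdot\Big(\frac{C(d+H)^4}{\varepsilon}\Big)^{2\kappa},$$
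*it returns, with probability at least $1-\delta$, a chain that computes all $H$ unit values exactly with probability at least $1-\varepsilon$ over the input.*

Appendices A.4 and A.5 prove these theorems. The exponent in Theorem 4.5 depends only on $q$. It does not grow with the depth, although an error in one unit may change every later value.

The observation rates may also be unequal and unknown, provided that they are constants $q_j\ge q$ and the masks are independent as in Condition M. Suppose that the algorithm needs $n$ examples. Estimate each $q_j$ within $\delta/(nH)$ on a separate sample, and keep each observed value with probability $\min\{1,q/\hat q_j\}$. Each resulting rate is within $\delta/(nH)$ of $q$, so the law of the $n$ examples is within $\delta$ of Condition M in total variation. The cost remains polynomial for fixed $q$.

### 4.4. Analysis of Learning with Abstention

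Under Condition W, the chance of detecting an error may depend on the example in an unknown way, so Lemma 4.2 is unavailable. We instead let the chain abstain. Inputs on which it abstains are removed from later training and cannot mislead later models.

Put $\lambda=q^2/(2H)$ and $s=\varepsilon q^3/(28H^3)$. Let $A_0$ be the whole input space. Step $j$ consists of three operations, and each empirical mean $\widehat{\mathbb E}$ uses a fresh batch.

(i) Choose $h\in\mathcal G_j$ to minimize $\widehat{\mathbb E}[\mathbb 1_{A_{j-1}}(X)\,\ell_j(h(U),\overline W_j)]$. Set $A=A_{j-1}$.

(ii) Choose $g\in\mathcal G_j$ to maximize
$$\widehat\Gamma(g)=\widehat{\mathbb E}\big[\mathbb 1_A(X)\,\mathbb 1\{g(U)\ne h(U)\}\,\big(\ell_j(h(U),\overline W_j)-\lambda\big)\big].$$
If $\widehat\Gamma(g)>2s$, remove the set $\{g(U)\ne h(U)\}$ from $A$ and repeat (ii).

(iii) Set $\hat g_j=h$ and $A_j=A$.

The final chain abstains outside $A_H$. Operation (ii) looks for a small region that covers many errors of $h$. It does not need to decide whether those errors are new or inherited.

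**Theorem 4.6.** *Assume Condition W, and let every $\mathcal G_j$ have dimension at most $D$. Let $\boldsymbol g^*$ be any chain in these classes and put $\eta=\mathrm{Err}(\boldsymbol g^*)$. For every distribution, the method above uses $O(H/s)$ oracle calls and $\widetilde O(HD/s^3)$ examples. With probability at least $1-\delta$,*
$$\mathbb P(\text{the chain answers and some }\widehat W_j\ne W_j)\le 3\eta+\varepsilon,$$
$$\mathbb P(\text{the chain abstains})\le\frac{6H^2}{q^2}\,\eta+\varepsilon .$$

The proof is in Appendix A.6. The method does not need to know $\eta$. In a realizable problem, both probabilities are at most $\varepsilon$, at a sample cost polynomial in $H$, $D$, $1/q$ and $1/\varepsilon$.

## 5. Conclusion

We extended WFL to chains of feature estimation models. Plain sequential learning can amplify errors exponentially, but weak observations do not force this. Under independent missingness, signed weights make the errors add and allow SQ learners to be composed. Any fixed positive observation rate therefore suffices to learn finite-precision networks with known non-decreasing activations in polynomial time. For finite-valued features with calibrated losses, abstention limits the amplification to a polynomial factor, given an optimization oracle for each class.

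## Impact Statement

This work is theoretical. Theorem 4.5 implies that randomly withholding most of a network's activations does not, by itself, prevent the network from being copied in polynomial time.

## A. Proofs for Main Body

We use the following consequence of the Rademacher bound and Massart's lemma (Mohri et al., 2018, Chapter 3), with the usual measurability conventions. Suppose that a class of functions is bounded by $\Omega$ and produces at most $(em)^D$ value vectors on any $m$ points. With probability at least $1-\delta$, all its means over $m$ independent examples are within
$$C\,\Omega\sqrt{\frac{D\log(em)+\log(2/\delta)}{m}} \tag{A.1}$$
of their expectations, where $C$ is an absolute constant.

### A.1. Proof of Theorem 3.2

**Construction.** Put $\mu_1=N/(20n)\le1/20$. Let $h$ be the largest integer at most $H$ with $\mu_1(1+p/4)^{h-1}\le1$. Then $h\ge2$. We build a chain of length $h$ and precede it with $H-h$ constant features whose classes are singletons. The constant features play no further role.

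For $j\ge2$, set
$$T_j=\mu_1(1+p/4)^{j-2},\qquad \mu_j=pT_j/4 .$$
Then $T_j=\sum_{i<j}\mu_i$ and $T_{h+1}\le1$.

Let $A_1=[0,1]$, and let $A_j=\{j\}$ for $2\le j\le h$. Draw $N$ points independently and uniformly from $A_1$, and give each of these *atoms* mass $\mu_1/N$. Give $A_j$ mass $\mu_j$, and put the remaining mass at $-1$. Define $W_j=1$ on $A_1\cup\dots\cup A_j$ and $W_j=0$ elsewhere.

Let $\mathcal G_1$ consist of the indicators of subsets of $A_1$ with at most $N$ elements. For $j\ge2$, let $\mathcal G_j=\{g_j^*,g_j^\dagger\}$, where
$$g_j^*(x,w)=\begin{cases}w_i&x\in A_i,\ i<j,\\1&x\in A_j,\\0&\text{otherwise},\end{cases}\qquad g_j^\dagger(x,w)=\mathbb 1\{x\in A_1\cup\dots\cup A_{j-1}\}.$$
The problem is realizable, and the VC dimensions are at most $N$. The model $g_j^\dagger$ ignores $w$ and is wrong exactly on $A_j$.

**The first model.** The first batch contains on average at most $N/20$ distinct atoms. By Markov's inequality, it contains at most $N/2$ with probability at least $9/10$. Given the batch, the unseen atoms are uniform on $[0,1]$. The finite set selected by the learner therefore misses all of them almost surely.

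**Induction.** Suppose that the first model misses at least half the atoms, and that $g_i^\dagger$ was selected for $2\le i<j$. Call $x\in A_i$, $i<j$, *missed* if $\widehat W_i=0$. The missed inputs have mass at least $T_j/2$.

Consider an example in batch $j$ with $M_j=1$.

- Suppose that $x\in A_i$ is missed and $M_i=0$. All estimates other than $\widehat W_i$ are correct, so variant (c) keeps the example. In every variant, input $i$ equals zero. Hence $g_j^*$ is wrong and $g_j^\dagger$ is right. Put $\xi=1$.
- Suppose that $x\in A_j$. All earlier estimates are correct, $g_j^*$ is right and $g_j^\dagger$ is wrong. Put $\xi=-1$.

Put $\xi=0$ for all other examples. None of them counts as an error of $g_j^\dagger$. So $g_j^\dagger$ is selected whenever the sum of $\xi$ over the batch is positive.

Let $q_j=\mathbb P(M_j=1)\ge q$. Then
$$\mathbb E\xi\ge q_j(pT_j/2-\mu_j)=q_jpT_j/4,\qquad \mathbb E\xi^2\le2q_jT_j .$$
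By Chebyshev's inequality, step $j$ fails to select $g_j^\dagger$ with probability at most $32/(nqp^2T_j)$. Since $\sum_{j\ge2}1/T_j\le5/(p\mu_1)$, these probabilities sum to at most $3200/(qp^3N)\le1/10$.

Thus all the models $g_j^\dagger$ are selected with probability at least $4/5$. By averaging, this holds for some fixed choice of the atoms. The label error is then $\mu_h\ge(p/5)T_{h+1}$. If $h<H$, maximality of $h$ gives $T_{h+1}>4/5$. If $h=H$, then $T_{h+1}\ge(1+p/4)^{H-1}/n$. The stated bound follows in both cases.

**Single replacements.** Each model already minimizes its own error count. Replacing model $j$ does not affect earlier counts. A later model $g_k^\dagger$ errs only on $A_k$. There, every model in $\mathcal G_j$ outputs the correct value zero, so the count of $g_k^\dagger$ is unchanged in all three variants. ∎

### A.2. Proofs of Lemmas 4.1 and 4.2

We use three standard facts (Szegő, 1975, Section 5.1 and Eq. (7.21.3)):
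$$L_k(y)=\sum_{i=0}^k\binom ki\frac{(-y)^i}{i!},\qquad \int_0^\infty e^{-y}L_a(y)\,dy=\mathbb 1\{a=0\},\qquad |L_k(y)|\le e^{y/2}\quad(y\ge0).$$
The third gives
$$|\omega(k)|\le\int_0^{2t}e^{y(1/(2q)-1)}dy\le2t\,e^{t\max\{0,\,1/q-2\}}=2t(2/\beta)^{\kappa-1}.$$

If $K\sim\mathrm{Bin}(a,q)$, then $\mathbb E\binom Ki=\binom ai q^i$. The first fact therefore gives $\mathbb E L_K(y/q)=L_a(y)$. Consequently,
$$\big|\mathbb E\,\omega(K)-\mathbb 1\{a=0\}\big|=\Big|\int_{2t}^\infty e^{-y}L_a(y)\,dy\Big|\le\int_{2t}^\infty e^{-y/2}dy=\beta .$$
This proves Lemma 4.1.

For Lemma 4.2, note that $Z=0$ when $W_j$ is missing, and that $K$ uses only observed values. Now condition on $(X,W)$. The estimates are functions of $X$, so $U$ and the number $a$ of unacceptable estimates are fixed. The variable $K$ is $\mathrm{Bin}(a,q)$ and is independent of $M_j$. Since $C_{j-1}=\{a=0\}$, Lemma 4.1 gives
$$|\mathbb E[Z\mid X,W]-\mathbb 1_{C_{j-1}}|\le\beta.$$
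Multiplying by $\varphi(U,W_j)$ and taking expectations proves (4.1). ∎

### A.3. Proof of Theorem 4.3

By Lemma 4.1, $|Z|\le 2\log(2/\beta)(2/\beta)^{\kappa-1}/q$. Condition on the earlier batches. By (A.1), a batch of size $\widetilde O(Dq^{-2}(8H/\varepsilon)^{2\kappa})$ estimates all the quantities
$$\mathbb E\big[Z\,\mathbb 1\{|g(U)-W_j|>r_j\}\big],\qquad g\in\mathcal G_j,$$
within $\beta$, except with probability $\delta/H$.

Define
$$e_j(g)=\mathbb P\big(C_{j-1},\ |g(U)-W_j|>r_j\big).$$
By Lemma 4.2, the normalized objective in (4.2) is uniformly within $2\beta$ of $e_j$. On $C_{j-1}$, the vector $\widehat W_{<j}$ is one of the vectors $v$ allowed in the definition of $\eta_j$. Hence $\inf_g e_j(g)\le\eta_j$, and
$$e_j(\hat g_j)\le\eta_j+4\beta=\eta_j+\varepsilon/H .$$
The left side is the probability that the first unacceptable estimate occurs at $j$. Summing over $j$ and taking a union bound over the batches completes the proof. ∎

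### A.4. Proof of Theorem 4.4

We show by induction that $\mathbb P(C_j)\ge1-j\varepsilon/H$, where $C_0$ is the sure event. In particular, $\mathbb P(C_{j-1})\ge1/2$. On $C_{j-1}$ we have $W_j=g_j^*(U)$. The conditional law of $(U,W_j)$ given $C_{j-1}$ is therefore a valid input distribution for the $j$-th SQ learner.

Take $\beta=\tau/16$. For a query $\varphi$, Hoeffding's inequality shows that a fresh batch of size $\widetilde O(q^{-2}(32/\tau)^{2\kappa})$ estimates $\mathbb E[Z\varphi]$ within $\tau/16$, except with probability $\delta/(H(Q+1))$. By Lemma 4.2, the estimate is within $\tau/8$ of $\mathbb E[\mathbb 1_{C_{j-1}}\varphi]$.

One more batch, with $\varphi=1$, estimates $\mathbb P(C_{j-1})$ within $\tau/8$. The ratio of the two estimates differs from $\mathbb E[\varphi\mid C_{j-1}]$ by at most
$$\frac{\tau/8+\tau/8}{1/2-1/8}=\frac{2\tau}3 .$$
Thus every query receives a valid answer, with room for rounding.

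The returned hypothesis has error at most $\varepsilon/H$ given $C_{j-1}$, which completes the induction. A union bound over the at most $H(Q+1)$ batches finishes the proof. ∎

### A.5. Proof of Theorem 4.5

We first construct an SQ learner for one unit. Pad its input $u$ with zeros to dimension $k=d+H$, and put $\nu=k+1$.

**Lemma A.1.** *A unit $w=\sigma(\langle\theta,u\rangle)$ of a $b$-bit network has a polynomial-time SQ learner with error $\varepsilon'$, tolerance $\tau=\varepsilon'/(40000\nu^3)$, and $O(\nu^5(b+\log\nu))$ queries.*

*Proof.* **Reduction to linear inequalities.** Put $S=k4^b$, so that $|\langle\theta,u\rangle|\le S$. By monotonicity, the integers in $[-S,S]$ that $\sigma$ maps to $w$ form an interval $[w_-,w_+]$. Binary search finds its endpoints. Associate with $(u,w)$ the nonzero vectors
$$z^+=(2u,\,1-2w_-),\qquad z^-=(-2u,\,2w_++1).$$

Suppose that $v=(v',v_0)$ has positive inner product with both. Adding the two inequalities gives $v_0>0$. Then
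$$w_--\tfrac12<\langle v',u\rangle/v_0<w_++\tfrac12 .$$
Rounding $\langle v',u\rangle/v_0$ to the nearest integer and applying $\sigma$ therefore gives $w$. This is our hypothesis, with the rounded value clipped to $[-S,S]$ and with an arbitrary constant output if $v_0\le0$. It suffices to find $v$ that satisfies both strict inequalities with probability at least $1-\varepsilon'$.

Let $\mathcal K$ be the cone of vectors that have nonnegative inner product with $z^+$ and $z^-$ for every example in the support. The vector $v^*=(\theta,1)$ satisfies $\langle v^*,z^\pm\rangle\ge1$. Moreover, $\|v^*\|\le2S$ and $\|z^\pm\|\le5S$. Hence $\mathcal K$ contains the ball of radius $\rho=1/(10S^2)$ around the unit vector $v^*/\|v^*\|$.

**Algorithm.** Put $T=(50\nu)^2$ and $\xi=1/T$. The algorithm maintains an invertible matrix $B$, initially the identity, and works in phases. Within a phase, put
$$\hat z^\pm=B^{-\top}z^\pm/\|B^{-\top}z^\pm\|.$$
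An example *violates* $y\in\mathbb R^\nu$ if $\langle y,\hat z^+\rangle\le0$ or $\langle y,\hat z^-\rangle\le0$. In that case, let $\hat z$ be the first of the two vectors for which this happens.

Start the phase with $y=0$, and repeat the following $T$ times.

1. Query the probability of violation. If the answer is at most $3\varepsilon'/4$, return $v=B^{-1}y$. Its true violation probability is at most $\varepsilon'$.
2. Otherwise the violation probability exceeds $\varepsilon'/2$. Estimate
$$a=\mathbb E[\hat z\mid\text{violation}],\qquad P=\mathbb E[\hat z\hat z^\top\mid\text{violation}]$$
by taking ratios of query answers. Each entry has error at most $8\tau/\varepsilon'=\xi/(2\nu)$. After rounding, we obtain $\tilde a$ and a symmetric $\tilde P$ with errors at most $\xi$ in the Euclidean and Frobenius norms.
3. Replace $y$ by $y+\tilde a$.

At the end of the phase, replace $B$ by $(I+\tilde P_{\rm av})B$. The subscript denotes the average over the $T$ steps.

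**Analysis of a completed phase.** At each step, $\langle y,a\rangle\le0$, $\|\tilde a\|\le2$ and $\|y\|\le2T$. So $\|y\|^2$ increases by at most $2\xi\|y\|+4\le8$. The final $y$ has norm at most $\sqrt{8T}$, and therefore
$$\|a_{\rm av}\|\le\sqrt{8/T}+\xi\le4/\sqrt T .$$

Let $v\in\mathcal K$. Then $\langle Bv,\hat z\rangle\ge0$ for every violating example. Since $\|\hat z\|=1$, the triangle inequality gives
$$\|P_{\rm av}Bv\|\le\langle Bv,a_{\rm av}\rangle\le\frac4{\sqrt T}\|Bv\| .$$
The update of $B$ thus multiplies $\|Bv\|$ by at most $1+5/\sqrt T=1+1/(10\nu)$.

On the other hand, $P_{\rm av}$ is positive semidefinite with trace one. By Weyl's inequality, each eigenvalue of $I+\tilde P_{\rm av}$ is at least $1-\xi$ times the corresponding eigenvalue of $I+P_{\rm av}$. Hence
$$\det(I+\tilde P_{\rm av})\ge2(1-\xi)^\nu\ge3/2 .$$
In particular, $B$ remains invertible.

**Termination.** Every unit vector equals $1/\rho$ times a difference of two vectors in $\mathcal K$ whose norms sum to at most 3. After $t$ phases, therefore,
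$$(3/2)^t\le\det B\le\|B\|^\nu\le(3/\rho)^\nu\Big(1+\frac1{10\nu}\Big)^{t\nu}\le(3/\rho)^\nu e^{t/10}.$$
It follows that $t\le4\nu\log(3/\rho)=O(\nu(b+\log\nu))$. Each phase uses $O(T\nu^2)$ queries, which proves the query bound.

Round all estimates to a fixed dyadic grid of mesh $\Theta(\xi/\nu)$. The bit length of $B$ then grows additively from phase to phase, and all computations take polynomial time. ∎

*Proof of Theorem 4.5.* Maintain a set $J$ of fitted units, and let $E$ be the event that all of them are estimated exactly. Lemma 4.2 does not use the true order of the units. As long as $\mathbb P(E)\ge1/2$, the simulation in Appendix A.4 answers queries about $(1,X,\widehat W_J,W_j)$ given $E$, for any $j\notin J$.

For each $j\notin J$, run the learner of Lemma A.1 on inputs $(1,X,\widehat W_J)$ with $\varepsilon'=\varepsilon/(2H)$. Stop it if it exceeds its bound on the number of phases. If it returns a hypothesis, estimate that hypothesis's conditional error with one more query of tolerance $\varepsilon/(4H)$. Add to $J$ the first unit whose estimate is at most $3\varepsilon/(4H)$.

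The unit outside $J$ that comes first in the true order has all its inputs available. Its problem is realizable given $E$, so it passes the test. Any unit that passes has conditional error at most $\varepsilon/H$. By induction, $\mathbb P(E)\ge1-|J|\varepsilon/H$ throughout, and all units are fitted after $H$ rounds.

There are at most $H^2$ runs. Their tolerance is at least an absolute constant times $\varepsilon/(d+H)^4$, so the batch sizes in Appendix A.4 give the stated bound. The values $\omega(0),\dots,\omega(H)$ are integrals of explicit polynomials against $e^{-y}$, and can be computed to the required precision in polynomial time. The same holds for the square roots in the queries. These numerical errors fit within the remaining $\tau/3$ of the tolerance. ∎

### A.6. Proof of Theorem 4.6

By (A.1), batches of size $\widetilde O(D/s^2)$ make all empirical means in operations (i) and (ii) uniformly accurate within $s$. With probability at least $1-\delta$, this holds for each of the first $H(2+\lceil1/s\rceil)$ batches. We work on this event and show that no more batches are needed. If the limit is reached on the complementary event, the algorithm stops arbitrarily.

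Let $F$ be the event that $g_j^*(X,W_{<j})\ne W_j$ for some $j$. The first error of a chain occurs on exact inputs, so $\mathbb P(F)=\eta$. Define
$$B_j=\{X\in A_j\}\cap\big(F\cup\{\widehat W_{\le j}\ne W_{\le j}\}\big),\qquad c_j=\mathbb P(B_j).$$
Thus $c_0=\eta$. Fix a step $j$ and write $c=c_{j-1}$. On $\{X\in A_{j-1}\}\setminus B_{j-1}$, we have $g_j^*(U)=W_j$.

**The model $h$.** By Condition W, the population objective in (i) is at most $c$ at $g_j^*$. Therefore
$$\mathbb E[\mathbb 1_{A_{j-1}}\ell_j(h(U),\overline W_j)]\le c+2s. \tag{A.2}$$
Condition W now gives $\mathbb P(X\in A_{j-1},\,h(U)\ne W_j)\le(c+2s)/q$. Consequently,
$$\mathbb P\big(X\in A_{j-1},\ g_j^*(U)\ne h(U)\big)\le c+\frac{c+2s}q\le\frac{2(c+s)}q. \tag{A.3}$$

**The removed mass.** The regions $R$ removed from $A$ in (ii) are disjoint subsets of $A_{j-1}$. Each satisfies
$$\mathbb E[\mathbb 1_R\,\ell_j(h(U),\overline W_j)]>\lambda\,\mathbb P(X\in R)+s .$$
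The conditional mean of the loss lies in $[0,1]$. Summing over the regions shows that there are fewer than $1/s$ of them, which justifies the limit on the number of batches. By (A.2), their total mass is at most $(c+2s)/\lambda$.

**The new errors.** Let
$$e_j=\mathbb P\big(X\in A_j,\ \text{not }B_{j-1},\ h(U)\ne W_j\big).$$
On this event, $g_j^*(U)=W_j\ne h(U)$. Let $\Gamma$ be the population version of $\widehat\Gamma$ in the last execution of (ii). The stopping rule gives $\Gamma(g_j^*)\le3s$. Condition W and (A.3) give
$$\Gamma(g_j^*)\ge qe_j-\frac{2\lambda(c+s)}q .$$
Substituting $\lambda=q^2/(2H)$, we obtain
$$e_j\le\frac{3s}q+\frac{c+s}H\le\frac cH+\frac{4s}q .$$

**Summation.** Since $c_j\le c_{j-1}+e_j$, we have $c_j\le(1+1/H)c_{j-1}+4s/q$. Using $(1+1/H)^H\le3$ gives
$$c_j\le3\eta+12Hs/q\qquad\text{for all }j\le H.$$
The case $j=H$ proves the first inequality of the theorem. The total removed mass is at most
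$$\frac H\lambda\Big(3\eta+\frac{12Hs}q+2s\Big)\le\frac{6H^2\eta}{q^2}+\frac{28H^3s}{q^3}=\frac{6H^2\eta}{q^2}+\varepsilon .$$
This proves the second. ∎

## B. Limitation

The polynomial-time guarantee requires complete OFs, realizability and independent missingness. Its exponent grows like $1/q$. That exponent is optimal for population recovery (Polyanskiy et al., 2017), but we do not prove that it is necessary for learning networks.

For bit flips, population recovery needs $\exp(\Omega(H^{1/3}))$ samples at constant accuracy (Polyanskiy et al., 2017), so the same route does not give a polynomial bound. Theorem 4.6 covers such noise, but its oracle is computationally hard in general for threshold units.

All our error bounds are informative only when the WFs are close to being determined by the OFs. Features with substantial randomness of their own would require a different analysis.
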